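# Does Log-Concave Sampling Need Its Parameters?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast samplers for a density proportional to $e^{-f}$ on $\mathbb R^d$ take their stepsize from the smoothness constant $L$ and their running time from the strong convexity constant $\mu$. We show that neither constant is needed, not even up to a crude range. We give a first-order sampler that receives only a starting point and an accuracy $\varepsilon$, halts by itself, and returns a point within total variation $\varepsilon$ of the target. It makes $\kappa\sqrt d\,\mathrm{polylog}(\kappa d/\varepsilon)$ queries in expectation, where $\kappa=L/\mu$, matching the tuned proximal sampler. This follows from a general reduction: any sampler for well-conditioned targets that uses $Q$ queries of $b$ bits yields a parameter-free sampler with $\widetilde O(\kappa Qb)$ queries. The main tool is a computable smooth minorant of a convex function that is exponentially close to the function whenever the function is itself smooth. We also show that the result fails with noisy gradients and without convexity.

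## 1 Introduction

Log-concave sampling is the counterpart of convex optimization in Bayesian inference. When $\mu I\preceq\nabla^2f\preceq LI$, the proximal sampler reaches high accuracy with $\widetilde O(\kappa\sqrt d)$ queries (Lee et al., 2021; Fan et al., 2023; Altschuler and Chewi, 2024), and recent work has lowered the dimension dependence further. These guarantees assume that $L$ and $\mu$ are known. An underestimate of $L$ or an overestimate of $\mu$ voids them, and conservative estimates cost polynomial factors.

In optimization, a large literature removes such assumptions. Sharrock and Nemeth (2025) point out that little of this kind exists for sampling, and give tuning-free versions of low-accuracy Langevin methods. We ask the following question: *can a sampler that is told nothing about the target halt with a high-accuracy sample, at the cost of a tuned sampler?*

The difficulty lies in halting. One can run a tuned method over a grid of parameters, but a sample has no analogue of an objective value or a gradient norm by which to validate it. Restarting whenever a run meets unexpected curvature does not work either, because the runs that survive are biased.

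Our starting point is the tuning principle of Attia and Koren (2024). They confine an optimizer to a ball, double the radius, and stop once the iterates show that the confinement was not binding. Convexity then gives a guarantee for the unconfined problem. We apply this principle twice. We impose an artificial *ceiling* on the curvature of $f$, and a rejection step checks that it was not binding. We also impose an artificial *floor* by adding a quadratic, and double its width until the samples occupy only a small part of the room it leaves.

### 1.1 Summary of contributions

**Unknown smoothness: a high-order envelope.** For convex $f$ we construct a computable minorant $\varphi\le f$ whose gradient is $10k^3/\lambda$-Lipschitz regardless of $L$, and which satisfies
$$f-\varphi\le 2\lambda4^{-k}\|\nabla f\|^2\qquad\text{whenever }\lambda L\le1 .$$
The Moreau envelope has a gap of order $\lambda\|\nabla f\|^2$, which is of order $d$ at typical points and too large for rejection sampling. Our envelope gives a sampler for targets with a known quadratic term and unknown smoothness (Theorem 1).

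**Unknown smoothness and strong convexity: a fully parameter-free sampler.** We certify from first-order queries that the added quadratic is not binding. This gives a sampler with $\widetilde O(\kappa Qb)$ expected queries for any base sampler, and with $\widetilde O(\kappa\sqrt d)$ queries unconditionally (Theorem 2).

**Limits.** With a stochastic gradient oracle, the cost is at least linear in the *assumed* noise bound, even when there is no noise. Without convexity, no correct sampler can halt (Theorem 3).

Our bounds are linear in $\kappa$, so we do not match accelerated samplers. We have not optimized the logarithmic factors.

### 1.2 Additional related work

**Parameter-free optimization.** Carmon and Hinder (2022) tune SGD using a certificate computed from its trajectory. Attia and Koren (2024), Carmon and Hinder (2024) and Khaled and Jin (2024) prove limits on adaptivity, and Zhao et al. (2026) reduce the reliance on input ranges. The first part of Theorem 3 adapts the rare-event construction of Attia and Koren.

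**Tuning-free sampling and diagnostics.** The closest work is Sharrock and Nemeth (2025). Their guarantees concern an idealized Langevin schedule that depends on Wasserstein distances between the laws of the iterates, and the rates are polynomial in $1/\varepsilon$. Rejection sampling from tangent planes is valid without knowing $L$ (Gilks and Wild, 1992; Lee et al., 2021), but in high dimension it needs steps of order $1/(Ld)$. For general targets, diagnosing convergence faces known obstructions (Bhatnagar et al., 2011; Matsui Smola, 2026). We know of no earlier parameter-free sampler that halts with guaranteed accuracy after $o(d)$ queries, even for constant $\kappa$ and $\varepsilon$.

**Faster tuned samplers.** Chen et al. (2026) obtain $\widetilde O(\sqrt\kappa\,d^{1/4})$ queries from a warm start. OpenAI (2026) and Guo et al. (2026) obtain subpolynomial dependence on $d$. Our reduction preserves subpolynomial dependence for any base sampler whose precision $b$ is also subpolynomial. We have not checked the precision needed by these particular algorithms and make no claim about them.

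**Techniques.** The envelope combines the method of multipliers (Rockafellar, 1976) with the variational description of monotone evolutions due to Brezis and Ekeland (1976). Lemma 4 is a pathwise version of the Fisher information contraction of Wibisono (2025), who assumes global strong log-concavity.

## 2 Preliminaries

**Notation.** Norms are Euclidean or operator norms. The letters $C,C_1,C_2,\dots$ denote sufficiently large absolute constants, and $Z$ denotes a fresh standard Gaussian vector.

### 2.1 Sampling setup

Throughout, $f$ is convex and $C^2$, $\nabla^2f\preceq LI$ for some finite $L$, and $\pi\propto e^{-f}$ is a probability distribution. A query returns $f(x)$ and $\nabla f(x)$. For $\theta>0$ and $y\in\mathbb R^d$, define
$$\pi_{\theta,y}(x)\propto e^{-f(x)-\|x-y\|^2/2\theta},\qquad a(\theta,y)=d+\theta\|\nabla f(y)\|^2,\qquad \omega(\theta,y)=\sqrt{2\theta\,a(\theta,y)} .$$
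Let $m_\theta(y)$ and $\Sigma_\theta(y)$ be the mean and covariance of $\pi_{\theta,y}$. We use three standard facts.

- **(F1)** By strong log-concavity, $\Sigma_\theta(y)\preceq\theta I$, and $1$-Lipschitz functions of $X\sim\pi_{\theta,y}$ are sub-Gaussian with variance proxy $\theta$. Also $\mathbb E\|X-y\|\le\theta\|\nabla f(y)\|+\sqrt{\theta d}\le\omega(\theta,y)$.
- **(F2)** The laws $\pi_{\theta,y}$ and $\pi_{\theta,y'}$ have a coupling with $\|X-X'\|\le\|y-y'\|$ almost surely. It is obtained by coupling their Langevin diffusions synchronously.
- **(F3)** If $\nabla^2V\succ0$, the law proportional to $e^{-V}$ has covariance at most $\mathbb E(\nabla^2V)^{-1}$ (Brascamp and Lieb, 1976).

### 2.2 Parameter-free algorithmic setup

A *fully parameter-free* sampler receives $x_0\in\mathbb R^d$, $\varepsilon\in(0,1)$ and the oracle. For every $0<\mu\le L$ and every $f$ with $\mu I\preceq\nabla^2f\preceq LI$, it must halt and return a point within total variation $\varepsilon$ of $\pi$. Its cost is its expected number of queries.

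### 2.3 Tuned benchmarks

Let $\mathcal W$ be the class of $C^2$ functions $V$ with $I\preceq\nabla^2V\preceq2I$ and $\|\nabla V(0)\|\le1$. A *base sampler* receives $\delta$ and makes at most $Q(\delta)$ queries, all of norm at most $2^{b(\delta)}$. For every $V\in\mathcal W$, its output must be within total variation $\delta$ of the law proportional to $e^{-V}$, even if each oracle answer is off by up to $2^{-b(\delta)}$. We take $Q,b\ge1$ to be nonincreasing in $\delta$ and write $T(\delta)=Q(\delta)b(\delta)$.

The proximal sampler repeats the step $y\leftarrow x+\sqrt\theta Z$, $x\sim\pi_{\theta,y}$. With the tuned choice $\theta=1/L$ it needs $\widetilde O(\kappa)$ steps, each of which is one call to a base sampler. Our benchmark is therefore $\widetilde O(\kappa Q)$. The following instance is essentially due to Fan et al. (2023). Appendix A verifies its precision.

**Lemma 1.** *There is a base sampler with $Q(\delta)=O(\sqrt d\ln^{5/2}(2d/\delta))$ and $b(\delta)=O(\ln(2d/\delta))$.*

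## 3 Parameter-Free Sampling with a Known Quadratic Term

We first sample from $\pi_{\theta,y}$ without knowing $L$. This already covers posteriors with a Gaussian prior and a log-concave likelihood of unknown smoothness.

We begin by defining the envelope. Fix $\lambda>0$ and an integer $k\ge1$. For $p\in(\mathbb R^d)^k$ let $(Dp)_j=p_j-p_{j-1}$, with $p_0=0$, and let $D_\pm=(D\pm D^\top)/2$. Write $\Phi_x(u)=\langle u,x\rangle-f^*(u)$, where $f^*$ is the convex conjugate. Set
$$\mathcal L_x(p,q)=\Phi_x(p_k)+\sum_{j=1}^k\big(\Phi_x(p_j)-\Phi_x(q_j)\big)-\lambda\Big(\tfrac12\langle p,D_+p\rangle-\tfrac12\langle q,D_+q\rangle+\langle p,D_-q\rangle\Big),$$
$$\varphi_{\lambda,k}(x)=\sup_p\,\inf_q\,\mathcal L_x(p,q),\qquad p,q\in(\operatorname{dom}f^*)^k .$$
Apart from its first term, $\mathcal L_x$ is a symmetric zero-sum game. The equilibrium of that game consists of $k$ proximal point steps toward the maximizer $\nabla f(x)$ of $\Phi_x$.

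> **Algorithm 1: Sampling with unknown smoothness.** Both procedures use $\Lambda=\lceil\ln(64\,a(\theta,y)/\zeta)\rceil$.
>
> **Try**$(y,\theta,\zeta)$
> 1. Set $\delta=\zeta/12$, $k=\lceil C_1\Lambda\rceil$, $\lambda=30k^3\theta$, and $\tilde f=\varphi_{\lambda,k}+\|\cdot-y\|^2/2\theta$.
> 2. By gradient descent from $y$, find $c$ such that $V(u)=\tilde f(c+\sqrt{3\theta/2}\,u)$ has $\|\nabla V(0)\|\le\frac12$.
> 3. Run the base sampler on $V$ with accuracy $\delta$. Replace its output $u$ by $0$ if $\|u\|>2d/\delta$. Set $X=c+\sqrt{3\theta/2}\,u$.
> 4. Compute $\hat\varphi$ within $\delta$ of $\varphi_{\lambda,k}(X)$. Accept $X$ with probability $\min\{1,e^{\hat\varphi-f(X)+2\delta}\}$, and otherwise reject.
>
> **Reg**$(y,\theta,\zeta)$
> 1. If Try$(y,\theta,\zeta)$ accepts, return its point.
> 2. *(Fallback.)* For $i=1,2,\dots$, set $r=2^i\Lambda$ and $n=r(2\Lambda+i)$. A *chain* starts at $x=y$ and repeats the following $n$ times:
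>    - let $y'$ be the projection of $y+(1-\frac1r)(x-y)+\frac{\sqrt{\theta(r-1)}}{r}Z$ onto the ball of radius $24n\,\omega(\theta,y)/\zeta$ around $y$;
>    - obtain the new $x$ from a call with arguments $(y',\theta/r,\zeta/4n)$.
>
>    Run $N_i=2i^2n/r$ pilot chains whose calls are to Try. At the first rejection, move to the next $i$. If there is no rejection, run a fresh chain whose calls are to Reg and return its last point.

**Theorem 1.** *Let $\zeta\in(0,1)$ and $\ell=\ln(64\,a(\theta,y)/\zeta)+\ln(2+L\theta)$. Then* Reg$(y,\theta,\zeta)$ *returns a point $X$ within total variation $\zeta$ of $\pi_{\theta,y}$, using at most*
$$(1+L\theta)\,T(e^{-C\ell})\,\ell^C$$
*queries in expectation. Moreover, $\ln a(\theta,X)\le C\ell^2$ always.*

The final chain is never abandoned: a rejected step is completed recursively. The pilots therefore affect the cost and introduce no bias. The proof uses two lemmas, which are proved in Appendix B.

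**Lemma 2 (envelope).** *Let $\varphi=\varphi_{\lambda,k}$.*

*(a) We have $\varphi\le f$ and $\|\nabla\varphi\|\le21k^3\|\nabla f\|$, and $\nabla\varphi$ is $10k^3/\lambda$-Lipschitz.*

*(b) If $\lambda L\le1$, then $f-\varphi\le2\lambda4^{-k}\|\nabla f\|^2$.*

*(c) For $\tau\in(0,1)$, a deterministic procedure that does not know $L$ computes $\varphi(x)$ within $\tau$ and $\nabla\varphi(x)$ within $\tau/\sqrt\lambda$. It uses $O\big(k^5(1+\lambda L)\ln\frac{k(2+\lambda L)a(\lambda,x)}{\tau}\big)$ queries.*

**Lemma 3.** *The procedure* Try$(y,\theta,\zeta)$ *has the following properties.*

*(a) It can be coupled, with failure probability at most $\zeta/2$, to an experiment whose output conditioned on acceptance has law exactly $\pi_{\theta,y}$.*

*(b) Its point satisfies $\|X-y\|=O(\sqrt\theta\,k^3e^\Lambda)$, and it surely accepts if $30k^3\theta L\le1$.*

*(c) It makes at most $(1+L\theta)\,T(\zeta/12)\,(\Lambda+\ln(2+L\theta))^{O(1)}$ queries.*

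**Proof of Theorem 1.** *Sizes of the calls.* Put $\bar\Lambda=C_2\ell^2$ and $\theta_*=1/(30\lceil C_1\bar\Lambda\rceil^3L)$. We show that every call has $\Lambda\le\bar\Lambda$, by induction on the order in which calls are made.

Suppose this holds for all earlier calls. By Lemma 3(b), every earlier rejection occurred at a variance larger than $\theta_*$. A new call $(y',\theta',\zeta')$ is preceded by a rejection in its parent or in the previous pilot level. Hence
$$\theta'>\theta_*/(2\bar\Lambda).\tag{1}$$
Let $J=\ell+\ln(2+2\bar\Lambda\theta/\theta_*)=O(\ell+\ln C_2)$. Since $r\ge8$, the depth of the call is at most $J$. Since $4n\le8r^2\le r^3$, we have $\zeta'\ge\zeta(\theta'/\theta)^3\ge e^{-O(J)}$.

By smoothness and the projection, $\ln a$ grows by $O(J)$ from a parent to its child. So the new call has $\Lambda=O(J^2)$, which is at most $\bar\Lambda$ for large $C_2$. This completes the induction. The bound on $a(\theta,X)$ follows from (1) and Lemma 3(b).

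*Accuracy.* We use induction from the deepest calls upward. Fix $i$, write $\omega=\omega(\theta,y)$, and consider the chain with exact calls and no projection. This is the proximal sampler for $\pi_{\theta,y}$ with Gaussian variance $\theta/(r-1)$. It leaves $\pi_{\theta,y}$ invariant and, by (F2), contracts $W_1$ by the factor $1-1/r$. Its initial distance from $\pi_{\theta,y}$ is at most $\omega$. Using the last Gaussian step to pass from $W_1$ to total variation, its final error is at most
$$e^{-(n-1)/r}\,\frac{\omega\sqrt r}{2\sqrt\theta}\le\frac\zeta8 .$$

In this chain $\mathbb E\|y'-y\|\le3\omega$ at every step, so the projection would act with probability at most $\zeta/8$. The $n$ recursive calls contribute error at most $\zeta/4$. The chosen $i$ is independent of the final chain, so the fallback has error at most $\zeta/2$. Lemma 3(a) adds $\zeta/2$.

*Cost.* By (1) and Lemma 3(c), a non-root Try at variance $\theta''$ costs at most $L\theta''\,T(e^{-C\ell})\ell^{O(1)}$. A fallback at variance $\theta'$ uses $O(\ell)$ levels. At level $i$ it makes at most $(N_i+1)n$ calls at variance $\theta'/r$. Its cost, excluding nested fallbacks, is thus at most $\Gamma L\theta'$ with $\Gamma=T(e^{-C\ell})\ell^{O(1)}$.

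We claim by induction that its total expected cost is at most $2\Gamma L\theta'$. Let $q_i$ be the probability that a level-$i$ pilot meets a rejection. The final chain behaves like a pilot until its first rejection. So the probability that level $i$ is chosen and its final chain meets a rejection is at most $(1-q_i)^{N_i}q_i\le1/(eN_i)$. Writing $n_i,r_i$ for the parameters of level $i$, the nested fallbacks have expected cost at most
$$\sum_i\frac{n_i}{eN_i}\cdot\frac{2\Gamma L\theta'}{r_i}=\frac{\Gamma L\theta'}e\sum_i\frac1{i^2}\le\Gamma L\theta' .$$
This proves the claim. Adding the root's Try gives the theorem. ∎

## 4 Fully Parameter-Free Sampling

### 4.1 Sampling with an exact first-order oracle

Theorem 1 lets us run the proximal sampler with any stepsize $\eta$. We double $\eta$ until the covariances $\Sigma_\theta$ met along a short run are far below their ceiling $\theta I$. This is checked by a procedure Test, whose guarantee is Lemma 5.

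> **Algorithm 2: Parameter-free sampler.** Input: $x_0$ and $\varepsilon$.
>
> Set $\eta_0=1/\|\nabla f(x_0+e_1)-\nabla f(x_0)\|$. For $s=1,2,\dots$:
> 1. Set $\eta=2^s\eta_0$, $\varepsilon_s=\varepsilon/(4s^2)$, $K=\lceil C_3\ln(a(\eta,x_0)/\varepsilon_s)\rceil$, and $\zeta=\varepsilon_s/(6000K^3)$.
> 2. Define a *$\theta$-step* from $x$ as follows. Project $x+\sqrt\theta Z$ onto the ball of radius $3K\omega(\eta,x_0)/\zeta$ around $x_0$, call the result $y$, and move to Reg$(y,\theta,\zeta)$.
> 3. Run $\lceil200K^2\ln(1/\varepsilon_s)\rceil$ independent trials. A trial draws $t\in\{1,\dots,K\}$ and $\theta\in[\eta/2,\eta]$ uniformly. It takes $t$ $\eta$-steps from $x_0$ and then one $\theta$-step, reaching $X$, and runs Test$(X,\theta,144K^2)$.
> 4. If every trial passes, take $K+1$ fresh $\eta$-steps from $x_0$ and return the result.

**Theorem 2.** *Suppose $\mu I\preceq\nabla^2f\preceq LI$ with $\mu>0$, and let $\ell=\ln\big(8(\kappa d+\|\nabla f(x_0)\|^2/\mu)/\varepsilon\big)$. Algorithm 2 halts and returns a point within total variation $\varepsilon$ of $\pi$. Its expected number of queries is at most*
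$$\kappa\,T(e^{-C\ell})\,\ell^C .$$
*With the base sampler of Lemma 1, this is $\kappa\sqrt d\,\ell^{O(1)}$.*

The accuracy argument uses only convexity. Strong convexity enters only in bounding the time at which the algorithm stops.

To state the lemmas, define the ideal chain by $X_0=x_0$, $Y_{t,\theta}=X_t+B^t_\theta$ and $X_{t+1}\sim\pi_{\eta,Y_{t,\eta}}$, where the $B^t$ are independent Brownian motions. Its *occupancy* is
$$\mathrm{occ}(\eta,K)=\mathbb E\big[\|\Sigma_\theta(Y_{t,\theta})\|/\theta\big],$$
with $t$ and $\theta$ drawn as in a trial. Small occupancy plays the role that staying inside the ball plays for Attia and Koren. Both lemmas are proved in Appendix C.

**Lemma 4 (small occupancy implies mixing).** *If $K\ge6$ and $\mathrm{occ}(\eta,K)\le1/(8K^2)$, then $X_{K+1}$ is within total variation $10\,a(\eta,x_0)\,Ke^{-K/32}$ of $\pi$.*

**Lemma 5 (occupancy can be tested).** *For $M\ge1$ there is a first-order procedure* Test$(x,\theta,M)$ *with the following properties, where $\ell'=2+\ln(M\,a(\theta,x))+\ln(2+L\theta)$.*

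*(a) It passes or fails within $(1+L\theta)\,\ell'^{\,O(1)}$ queries.*

*(b) It surely passes if $f$ is $\mu$-strongly convex and $\mu\theta\ge CM\ell'^3$.*

*(c) For every $y$, if $X\sim\pi_{\theta,y}$, then $\|\Sigma_\theta(y)\|/\theta\le9/M+11\Pr[\mathrm{Test}(X,\theta,M)\text{ fails}]$.*

**Proof of Theorem 2.** *Accuracy.* By (F1) and (F2), the ideal chain has $\mathbb E\|Y_{t,\theta}-x_0\|\le(2t+1)\,\omega(\eta,x_0)$. So each projection would act with probability at most $\zeta$. By Theorem 1, a run of at most $K+1$ steps can be coupled to the ideal run with failure probability at most $4K\zeta$.

Call a stage *bad* if its occupancy exceeds $1/(8K^2)$. This is a deterministic property of the stage. At a bad stage, Lemma 5(c) shows that an ideal trial fails with probability at least $1/(176K^2)$. An actual trial then fails with probability at least $1/(176K^2)-4K\zeta\ge1/(200K^2)$. So the algorithm halts at a bad stage with probability at most $\sum_s\varepsilon_s\le\varepsilon/2$.

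At any other stage the final run is independent of the trials. By Lemma 4 and the choice of $C_3$, its error is at most $\varepsilon_s+4K\zeta\le\varepsilon/2$.

*Cost.* We have $\eta_0\in[1/L,1/\mu]$. Consider a stage and let $u=\max\{1,\mu\eta\}$. The index $s$, the number $K$, and the size parameter of Theorem 1 in each call are all $O(\ell+\ln u)$. Every test therefore has $\ell'=O((\ell+\ln u)^2)$.

By Lemma 5(b), all tests surely pass once $\mu\eta\ge C(\ell+\ln u)^8$. The algorithm thus halts within $O(\ell)$ stages, with $\eta=O(\ell^8/\mu)$. Each stage makes $\ell^{O(1)}$ calls to Reg and Test, all with $L\theta=O(\kappa\ell^8)$. Theorem 1 and Lemma 5(a) give the bound. ∎

### 4.2 Information-theoretic limits

The result does not extend to noisy gradients or to nonconvex potentials, even in one dimension.

**Theorem 3.** *Let $d=1$ and $\varepsilon=1/8$.*

*(a) Let $\sigma_{\max}\ge8$. Suppose a sampler that uses only stochastic gradients halts and is $\varepsilon$-accurate for $f(x)=x^2/2$ and $f(x)=(x-4)^2/2$, under every unbiased oracle with noise at most $\sigma_{\max}$. Then it makes at least $\sigma_{\max}/22$ expected queries on $x^2/2$ with the noiseless oracle.*

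*(b) No sampler with an exact oracle halts and is $\varepsilon$-accurate for all smooth, compactly supported perturbations of $x^2/2$.*

**Proof.** (a) Let $E$ be the expected number of queries in the noiseless case. With probability at least $0.977-\frac18-\frac14>0.6$, the sampler makes at most $4E$ queries and outputs a point below $2$.

For $(x-4)^2/2$, let the oracle return $x-\sigma_{\max}$ with probability $p=4/\sigma_{\max}$, and $x$ otherwise. This oracle is unbiased and has noise at most $\sigma_{\max}$. It agrees with the noiseless oracle for $x^2/2$ until the rare answer occurs. So the output is below $2$ with probability at least $0.6(1-4Ep)$. Accuracy bounds this probability by $0.15$, which forces $E\ge3/(16p)\ge\sigma_{\max}/22$.

(b) On $x^2/2$, there is an $R$ such that all queries and the output lie in $[-R,R]$ with probability at least $7/8$. Add a well outside this interval that carries at least half of the mass. The sampler still outputs a point of $[-R,R]$ with probability at least $7/8$, so its error is at least $3/8$. ∎

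## Appendix A. Proofs of Section 2

**Proof of Lemma 1.** Let $b=\lceil C\ln(2d/\delta)\rceil$ and $h=1/(10\sqrt{db})$. Run the proximal sampler on $V$ from $0$, with variance $h$, for $\lceil2b/h\rceil$ steps. Each exact step contracts $W_2$ by $1/(1+h)$ (Lee et al., 2021), so the exact chain has total variation error at most $\delta/2$.

To implement a step at $y$, iterate $c\leftarrow y-h\nabla V(c)$ for $O(b)$ rounds. Even with the oracle errors, this gives $\|c-y+h\nabla V(c)\|\le h^{3/2}$. In the coordinates $x=c+\sqrt h z$, the target has density proportional to $e^{-\psi}$ with respect to the standard Gaussian, where
$$\psi(z)=V(c+\sqrt hz)+\langle c-y,z\rangle/\sqrt h .$$

Let $m$ be a median of $\psi(Z)$ and let $E=\{\|z\|\le2\sqrt d,\ \psi(z)\ge m\}$. This set has Gaussian measure at least $1/4$, and on it $\|\nabla\psi\|\le5h\sqrt d=1/(2\sqrt b)$. By convexity, $\psi\ge m-\operatorname{dist}(\cdot,E)/(2\sqrt b)$. The Gaussian inequality $\Pr[\operatorname{dist}(Z,E)>t]\le e^{-t^2/4}/\Pr[Z\in E]$ then gives
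$$\Pr[\psi(Z)<m-t]\le4e^{-bt^2}.$$

Let $\hat m$ be the minimum of $\psi$ over $b$ Gaussian samples. It lies in $[m-1,m]$ except with probability $e^{-\Omega(b)}$. Make up to $b$ Gaussian proposals, accepting each with probability $\min\{1,e^{\hat m-1-\psi}\}$. Each proposal is accepted with probability at least $e^{-2}/2$, and the clipped mass is at most $\int_0^\infty4e^{t-b(1+t)^2}dt=O(e^{-b})$. Oracle errors change each acceptance probability by at most $2^{1-b}$.

Finally, abort if a query would have norm above $2^b$. By Markov's inequality this has probability $e^{-\Omega(b)}$. Each step therefore has error $e^{-\Omega(b)}$, and the total is at most $\delta/2$ for large $C$. The number of queries is $O(b^2/h)$. ∎

## Appendix B. Proofs of Section 3

### B.1 Proof of Lemma 2

The smallest eigenvalue of $D_+$ is $1-\cos\frac\pi{k+1}\ge\alpha$, where $\alpha=2/(k+1)^2$. On $(\mathbb R^d)^{2k}$ let
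$$\mathbf D=\begin{pmatrix}D_+&D_-\\D_-&D_+\end{pmatrix}.$$
Then $\langle\xi,\mathbf D\xi\rangle\ge\alpha\|\xi\|^2$. Also $\|\mathbf D\|\le2$, because $\mathbf D$ is orthogonally similar to $\operatorname{diag}(D,D^\top)$.

Let $\Omega$ multiply the $k$-th block by $2$ and leave the other blocks unchanged. Let $\mathbf x=(x,\dots,x)$. For $w\in(\mathbb R^d)^{2k}$, write $\xi=(p,q)=\nabla f(w)$, applied blockwise, and define
$$e_x(w)=\lambda\mathbf D\xi+\Omega(w-\mathbf x),\qquad g(\xi)=p_k+\sum_j(p_j-q_j).$$
The linear map $g$ has norm $\sqrt{2k+3}$, and $(2k+3)/\alpha\le10k^3$.

*The saddle point.* The function $\mathcal L_x$ is $\lambda\alpha$-strongly concave in $p$ and $\lambda\alpha$-strongly convex in $q$. Since $w\in\partial f^*(\xi)$ blockwise, the first half of $-e_x(w)$ is a supergradient in $p$, and the second half of $e_x(w)$ is a subgradient in $q$. The value $\varphi(x)$ lies between $\inf_{q'}\mathcal L_x(p,q')$ and $\sup_{p'}\mathcal L_x(p',q)$. Hence
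$$|\varphi(x)-\mathcal L_x(\xi)|\le\|e_x(w)\|^2/(2\lambda\alpha).\tag{2}$$

Consider the operator
$$R(w)=\lambda^{-1}\Omega\mathbf D^{-1}e_x(w)=\Omega\nabla f(w)+\lambda^{-1}\Omega\mathbf D^{-1}\Omega(w-\mathbf x).$$
It is $\frac\alpha{4\lambda}$-strongly monotone and $(2L+\frac4{\alpha\lambda})$-Lipschitz. So it has a unique zero $w^x$, and $\xi^x=(p^x,q^x)=\nabla f(w^x)$ is a saddle point of $\mathcal L_x$.

For any $w$ we have $e_x(w)=\lambda\mathbf D(\xi-\xi^x)+\Omega(w-w^x)$. Take the inner product with $\xi-\xi^x$ and use monotonicity of $\nabla f$ to get
$$\|\xi-\xi^x\|\le\|e_x(w)\|/(\lambda\alpha).\tag{3}$$

*Part (a).* Choosing $q=p$ gives $\varphi(x)\le\sup_p\Phi_x(p_k)=f(x)$.

Applying (3) to $w=w^{x'}$ gives $\|\xi^{x'}-\xi^x\|\le\sqrt{2k+3}\,\|x'-x\|/(\lambda\alpha)$. We have $\mathcal L_{x'}-\mathcal L_x=\langle x'-x,g(\cdot)\rangle$, so the saddle inequalities give
$$\langle x'-x,\,g(p^x,q^{x'})\rangle\le\varphi(x')-\varphi(x)\le\langle x'-x,\,g(p^{x'},q^x)\rangle .$$
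Thus $\nabla\varphi(x)=g(\xi^x)$, and this map is $10k^3/\lambda$-Lipschitz.

For $w=\mathbf x$ we have $g(\xi)=\nabla f(x)$ and $\|e_x(w)\|\le2\lambda\sqrt{2k}\,\|\nabla f(x)\|$. Then (3) gives $\|\nabla\varphi(x)-\nabla f(x)\|\le20k^3\|\nabla f(x)\|$.

*Part (b).* Define $\bar p_0=0$, $z_j=\operatorname{prox}_{\lambda f}(x+\lambda\bar p_{j-1})$ and $\bar p_j=\nabla f(z_j)$. Then $x-z_j=\lambda(D\bar p)_j$, so the second half of $e_x(z,z)$ vanishes. Hence $q=\bar p$ minimizes $\mathcal L_x(\bar p,\cdot)$, and
$$\varphi(x)\ge\Phi_x(\bar p_k)=f(z_k)+\langle\bar p_k,x-z_k\rangle .$$
Let $\Delta_j=\nabla f(x)-\bar p_j$. Co-coercivity gives
$$\|\Delta_j\|^2\le L\langle\Delta_j,x-z_j\rangle=\lambda L\,\langle\Delta_j,\Delta_{j-1}-\Delta_j\rangle .$$
For $\lambda L\le1$ this implies $\|\Delta_j\|\le\|\Delta_{j-1}\|/2$. By convexity,
$$f(x)-\varphi(x)\le\langle\Delta_k,x-z_k\rangle\le\lambda\|\Delta_k\|\,\|\Delta_{k-1}\|\le2\lambda4^{-k}\|\nabla f(x)\|^2 .$$

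*Part (c).* Since $f^*(\nabla f(z))=\langle\nabla f(z),z\rangle-f(z)$, the quantities $e_x(w)$, $\mathcal L_x(\xi)$ and $g(\xi)$ can be computed with $2k$ queries. By (2) and (3), it suffices to find $w$ with $\|e_x(w)\|\le\tau\alpha\sqrt{\lambda/(2k+3)}$. This condition can be checked without knowing $L$.

For an $m$-strongly monotone operator with Lipschitz constant at most $2^im$, the extragradient method with step $1/(2^{i+2}m)$ contracts the squared distance to the zero by the factor $1-2^{-i-2}$ (see Tseng, 1995). For $i=1,2,\dots$, run it on $R$ from $\mathbf x$ for $\lceil C2^i(i+\ln(k\,a(\lambda,x)/\tau))\rceil$ iterations and check the condition. The initial distance is at most $k^{O(1)}\lambda\|\nabla f(x)\|$. So the check succeeds once $2^i$ exceeds the condition number of $R$, which is $O(k^4(1+\lambda L))$. Summing over $i$ gives the bound. ∎

### B.2 Proof of Lemma 3

By Lemma 2(a), $\nabla\varphi$ is $1/(3\theta)$-Lipschitz, so $V$ is $1$-strongly convex and $2$-smooth. Mollifying $V$ at a small enough scale gives a member of $\mathcal W$ that is uniformly as close to $V$ as we wish, in value and in gradient. We answer the base sampler's queries using Lemma 2(c) with $\tau=2^{-b-1}$.

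(a) The base sampler, the mollification and the truncation each contribute error at most $\delta$. So $X$ is within total variation $3\delta$ of the law proportional to $e^{-\tilde f}$. The acceptance probability is within $3\delta$ of $e^{\varphi(X)-f(X)}\le1$. Exact rejection sampling with this last probability returns $\pi_{\theta,y}$, and $6\delta=\zeta/2$.

(b) By strong convexity and Lemma 2(a), $\|c-y\|=O(\sqrt\theta+\theta k^3\|\nabla f(y)\|)$. Together with the truncation, this bounds $\|X-y\|$. If $\lambda L\le1$, it follows that $\sqrt\theta\,\|\nabla f(X)\|=O(k^3e^\Lambda)$. Lemma 2(b) then gives $f(X)-\varphi(X)=O(k^9e^{2\Lambda}4^{-k})$, which is at most $\delta$ for large $C_1$. The acceptance probability is therefore $1$.

(c) Gradient descent takes $O(\Lambda)$ steps and the base sampler makes at most $Q$ queries. At all of these points, $\ln a(\lambda,\cdot)=O(b+\Lambda+\ln(2+L\theta))$. Apply Lemma 2(c). ∎

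## Appendix C. Proofs of Section 4

### C.1 Proof of Lemma 4

We first convert Fisher information into total variation without using any isoperimetric constant of the target.

**Lemma 6.** *Let $q=e^{-V}$ be a probability density, with $V$ convex and $\nabla V$ Lipschitz. Let $\nu$ be a Gaussian convolution with covariance at most $s^2I$, and let $\mathcal I=\mathbb E_\nu\|\nabla\ln(\nu/q)\|^2$. Then $\mathrm{TV}(\nu,q)^2\le13\,d\,s\sqrt{\mathcal I}$.*

*Proof.* We may assume $s\sqrt{\mathcal I}\le1/8$. Let $m$ be the mean of $\nu$. Fix $z\ne m$ and set
$$u=\frac{z-m}{\|z-m\|},\qquad\Psi(x)=\Big(1+\sin\frac{\langle u,x-m\rangle}s\Big)(z-x).$$
Integration by parts under $\nu$ gives
$$\mathbb E\langle\nabla V,\Psi\rangle=\mathbb E\operatorname{div}\Psi+\mathbb E\langle\nabla\ln(\nu/q),\Psi\rangle .$$
By convexity, the left side is at most $2(V(z)-\min V)$. Since $\mathbb E\cos(\langle u,X-m\rangle/s)\ge\frac12$, the first term on the right is at least $\frac{\|z-m\|}{2s}-1-2d$. The second is at least $-2\sqrt{\mathcal I}\,(\|z-m\|+s\sqrt d)$. Rearranging,
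$$\|z-m\|\le s\,\big(8(V(z)-\min V)+13d\big).$$

Under a log-concave $q$, the variable $V-\min V$ has mean and variance at most $d$ (Fradelizi et al., 2016). Hence $W_2(\nu,q)\le26sd$. For log-concave $q$, the HWI inequality states $\mathrm{KL}(\nu\|q)\le W_2(\nu,q)\sqrt{\mathcal I}$ (Otto and Villani, 2000). Pinsker's inequality finishes the proof. ∎

We turn to Lemma 4 and write $a=a(\eta,x_0)$. Let $\pi^\theta=e^{-f_\theta}$ be the convolution of $\pi$ with $N(0,\theta I)$. Then
$$\nabla f_\theta(y)=\frac{y-m_\theta(y)}\theta,\qquad\nabla^2f_\theta(y)=\frac1\theta\Big(I-\frac{\Sigma_\theta(y)}\theta\Big)\succeq0 .$$
Define the accumulated curvature
$$A=\sum_{t=1}^K\int_{\eta/2}^\eta\lambda_{\min}\big(\nabla^2f_\theta(Y_{t,\theta})\big)\,d\theta .$$

*Step 1: $A$ is large with high probability.* The point $Y_{t,\theta}$ is produced by at most $3K$ transitions. By (F1) and (F2), each transition preserves $1$-Lipschitz functions and is sub-Gaussian with proxy $\eta$ for them. So every $1$-Lipschitz function of $Y_{t,\theta}$ is sub-Gaussian with proxy $3K\eta$.

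The derivative of $\Sigma_\theta(y)$ is $1/\theta$ times the third central moment tensor of $\pi_{\theta,y}$. A centered real log-concave variable $\xi$ satisfies $|\mathbb E\xi^3|\le2(\mathbb E\xi^2)^{3/2}$ (Bubeck and Eldan, 2015), and a symmetric tensor attains its norm on the diagonal. It follows that $h_\theta(y)=\theta\|\Sigma_\theta(y)\|^{-1/2}$ is $1$-Lipschitz.

Call a pair $(t,\theta)$ *good* if $\mathbb E\|\Sigma_\theta(Y_{t,\theta})\|\le\theta/(4K^2)$. By Markov's inequality, the good pairs have total measure at least $K\eta/4$. For a good pair, Jensen's inequality gives $\mathbb Eh_\theta(Y_{t,\theta})\ge2K\sqrt\theta$. Since $2K-\sqrt2\ge\sqrt3K$,
$$\Pr\big[\|\Sigma_\theta(Y_{t,\theta})\|>\theta/2\big]=\Pr\big[h_\theta(Y_{t,\theta})<\sqrt{2\theta}\big]\le e^{-K/4}.$$

By Markov's inequality again, with probability at least $1-2e^{-K/4}$ the integrand in $A$ is at least $1/(2\eta)$ on half of the good pairs. In that event $A\ge K/16$. Therefore $\mathbb Ee^{-4A}\le3e^{-K/4}$.

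*Step 2: the Fisher information is small.* Let $\rho$ be the density of $N(x_0,\eta I)$ with respect to $\pi^\eta$. By (F1) and (F2),
$$S(y):=\|\nabla\ln\rho(y)\|=\frac{\|m_\eta(y)-x_0\|}\eta\le\frac{\|y-x_0\|+\omega(\eta,x_0)}\eta .$$
Hence $(\mathbb ES(Y_{0,\eta})^4)^{1/2}\le9a/\eta$. The function $1/\rho$ is the Laplace transform of a measure with full support, so it grows at least exponentially. Thus $\rho$ and $\nabla\rho$ are bounded.

Let $\mathbb E_*$ refer to the stationary chain, in which $Y_{0,\eta}\sim\pi^\eta$. Our chain has path density $\rho(Y_{0,\eta})$ with respect to the stationary one. So the density of $Y_{K,\eta}$ with respect to $\pi^\eta$ is
$$\rho_K(y)=\mathbb E_*[\rho(Y_{0,\eta})\mid Y_{K,\eta}=y].$$

Read backward, the stationary chain has three kinds of transitions. Each preserves the class of bounded $C^1$ functions $h$ with bounded gradient, and satisfies $\|\nabla\mathbb Eh\|\le\mathbb E[w\|\nabla h\|]$ for a weight $w$.

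- From $Y_{t,\eta}$ to $Y_{t,\eta/2}$, it follows the reverse diffusion with drift $-\nabla f_\theta$. Differentiating the flow gives $w=\exp\big(-\int_{\eta/2}^\eta\lambda_{\min}(\nabla^2f_\theta(Y_{t,\theta}))\,d\theta\big)$.
- From $Y_{t,\eta/2}$ to $X_t$, it samples from $\pi_{\eta/2,Y_{t,\eta/2}}$. Here $w=1$ by (F2).
- From $X_t$ to $Y_{t-1,\eta}$, it adds Gaussian noise, and $w=1$.

Composing these bounds gives $\|\nabla\rho_K(y)\|\le\mathbb E_*[(\rho S)(Y_{0,\eta})\,e^{-A}\mid Y_{K,\eta}=y]$. Two applications of Cauchy–Schwarz yield
$$\mathcal I=\int\frac{\|\nabla\rho_K\|^2}{\rho_K}\,d\pi^\eta\le\mathbb E\big[S(Y_{0,\eta})^2e^{-2A}\big]\le\frac{16a}\eta\,e^{-K/8}.$$

*Step 3: conclusion.* Apply Lemma 6 with $s^2=3K\eta$. It shows that $Y_{K,\eta}$ is within total variation $10\sqrt d\,(Ka)^{1/4}e^{-K/32}\le10aKe^{-K/32}$ of $\pi^\eta$. The last transition maps $\pi^\eta$ to $\pi$ and does not increase this distance. ∎

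### C.2 Proof of Lemma 5

By rescaling, assume $\theta=1$. Let $U$ be the average of two independent uniform points in the unit ball. Then $\mathrm{TV}(U,U+v)\le d\|v\|$. Below, each occurrence of $U$ is a fresh copy.

**The procedure.** At level $i=1,2,\dots$, set
$$\lambda=2^{-i},\qquad j=i+\lceil\log_2(2+\|\nabla f(x)\|)\rceil,\qquad G=2^j,\qquad k=\lceil C_4\ln(dGM)\rceil,$$
$$n=\lceil10k^3/\lambda\rceil,\qquad\gamma=2Mj^2,\qquad\beta=25\gamma n,\qquad B=(100\,dG\beta)^{10}.$$
The envelope $\varphi=\varphi_{\lambda,k}$ has a $\beta$-Lipschitz gradient. Let $\hat\varphi$ approximate $\varphi$ within $B^{-7}/4$, and let $\hat g$ approximate $\nabla\varphi$ within $B^{-2}$. Perform $20i$ independent rounds, each with two parts.

1. Draw $200n$ points $w=x+U/G$. Check that $\|\nabla f(w)\|\le G$ and $f(w)-\hat\varphi(w)\le B^{-7}/2$ at each of them.
2. Start from $v_0=U/B$. For $t<n$, draw $W_t=x+U/G$ and set
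$$v_{t+1}=v_t-\big(\hat g(W_t+v_t)-\hat g(W_t)\big)/\beta .$$
Abandon the round as soon as $\|v_t\|>2/B$. If at any step $\langle\nabla f(W_t+v_t)-\nabla f(W_t),v_t\rangle<50\gamma\ln(400d)\|v_t\|^2$, stop the whole procedure and **fail**.

A round *succeeds* if all its checks hold, it is not abandoned, and $\|v_n\|\le1/(200dB)$. If all rounds of the level succeed, **pass**. Otherwise move to the next level.

**Parts (a) and (b).** Consider a level with $\lambda L\le1$. Every point at which $\hat\varphi$ or $\hat g$ is evaluated lies within $2/G$ of $x$, and so has $\|\nabla f\|\le G$. By Lemma 2(b) and the choice of $C_4$, we have $f-\varphi\le B^{-7}/4$ at these points, so all checks hold. The function $f-\varphi$ is nonnegative and $2\beta$-smooth, so also $\|\nabla f-\nabla\varphi\|\le B^{-2}$ there.

Unless the procedure fails, co-coercivity now gives
$$\|v_{t+1}\|\le e^{-\ln(400d)/n}\|v_t\|+B^{-2},$$
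and every round succeeds. So the procedure stops by the first level with $2^i\ge L$, and $j=O(\ell')$ throughout. Since $n(1+\lambda L)=O(k^3(2^i+L))$, Lemma 2(c) gives (a). Failure is impossible when $\mu\ge100Mj^2\ln(400d)$, which gives (b).

**Part (c).** For $G=2^j$ define
$$f^G(x)=\inf_z\{f(z)+G\|x-z\|\},\qquad F_j(x)=\mathbb Ef^G(x+U/G).$$
The function $f^G$ is convex, $G$-Lipschitz and at most $f$, with equality wherever $\|\nabla f\|\le G$. Also $f^G\le F_j\le f^G+1$. Since $F_j$ averages $f^G$ twice over balls of radius $1/(2G)$, its Hessian is $4d^2G^3$-Lipschitz.

Call $x$ *curved* if some $j\ge2$ satisfies $\|\nabla f(x)\|\le2^j$ and $\nabla^2F_j(x)\succeq Mj^2I$.

*Step 1: curved points control the covariance.* Let $g=\ln\big(e^f+\sum_{j=2}^Jj^{-2}e^{F_j}\big)$. This function is convex and satisfies $f\le g\le f+\ln3$. At a point that is curved with some $j\le J$,
$$\nabla^2g\succeq j^{-2}e^{F_j-g}\,\nabla^2F_j\succeq(M/3)I .$$
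Replacing $f$ by $g$ changes the density of $\pi_{1,y}$ by a factor in $[1/3,3]$. Apply (F3) to the modified density and let $J\to\infty$. This gives
$$\|\Sigma_1(y)\|\le9/M+9\,\pi_{1,y}(\text{not curved}).$$

It remains to show that, at a point $x$ that is not curved, each round succeeds with probability at most $0.9$. The test then passes with probability at most $\sum_i0.9^{20i}\le1/7$, and (c) follows because $9\cdot\frac76\le11$.

*Step 2: averaged Hessians.* Fix such an $x$ and a level. Define
$$\mathcal S=\{f-\varphi\le B^{-7},\ \|\nabla f\|\le G\},\qquad p_s(w)=\Pr[w+sU\notin\mathcal S],\qquad\varphi_s(w)=\mathbb E\varphi(w+sU).$$
Let $q=p_{1/G}(x)$. If $q>1/(200n)$, all checks hold with probability at most $1/e$. So assume $q\le1/(200n)$.

Put $\iota=B^{-1/2}$, $\sigma=B^{-2}$ and $H=\nabla^2\varphi_{1/G}(x)$. We claim that, for every $w$ and $s\in\{\sigma,1/G\}$,
$$\nabla^2\varphi_s(w)\succeq-(3\beta p_s(w)+\iota)I,\qquad\nabla^2F_j(x)\succeq H-(3\beta q+\iota)I.\tag{4}$$

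To prove this, fix a unit vector $u$, let $r=B^{-3}$, and write $\mathcal Dh(z)=(h(z+ru)-2h(z)+h(z-ru))/r^2$. We always have $|\mathcal D\varphi|\le\beta$ and $\mathcal Df^G\ge0$. For $z=w+sU$, all three points lie in $\mathcal S$ except with probability at most $3p_s(w)+2dr/s$. When they do, $|\mathcal D\varphi-\mathcal Df^G|\le2/B$. Take expectations, and pass from second differences to Hessians using their Lipschitz constants $2\beta d/s$ and $4d^2G^3$. All the resulting errors sum to less than $\iota$, which proves (4).

We have $3\beta q\le3\gamma/8$. Since $x$ is not curved, $\lambda_{\min}(\nabla^2F_j(x))<\gamma/2$. So by (4), $H$ has a unit eigenvector $u$ whose eigenvalue has absolute value at most $\gamma=\beta/(25n)$.

*Step 3: a flat direction survives the iteration.* Ignore the failure exit, which can only lower the probability of success. Run part 2 from $v_0$ and from $v_0'=v_0+cu$, where $c=1/(20dB)$, using the same points $W_t$. Let $\Delta_t=v_t'-v_t$, frozen once either run is abandoned. Before that time,
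$$\Delta_{t+1}=(I-A_t/\beta)\Delta_t+\mathrm{err}_t,\qquad A_t=\int_0^1\nabla^2\varphi_\sigma(W_t+v_t+\varsigma\Delta_t)\,d\varsigma,\qquad\|\mathrm{err}_t\|\le3B^{-2}.$$

Given the past, a shift of norm at most $3/B$ changes the law of $W_t$ by at most $3dG/B$ in total variation. This has two consequences. The conditional mean of $A_t$ is within $\iota$ of $H$. The average $\bar p_t\in[0,1]$ of $p_\sigma$ along the same segment has conditional mean at most $q+\iota$.

By (4), $\|I-A_t/\beta\|\le1+3\bar p_t+\iota$. The conditional second moment of this bound is at most $(1+\iota)^2(1+15(q+\iota))\le1+0.1/n$. Hence $(\mathbb E\|\Delta_t\|^2)^{1/2}\le1.1c$ for all $t\le n$, and
$$\mathbb E\langle u,\Delta_n\rangle\ge c-n\Big(\frac1{25n}+\iota\Big)1.1c-3nB^{-2}\ge0.9c .$$
By Cauchy–Schwarz, $\Pr[\|\Delta_n\|>0.2c]\ge(0.7/1.1)^2>0.4$.

If both runs succeed, then $\|\Delta_n\|\le0.2c$. The two initial laws differ by at most $1/20$ in total variation. So the probability $P$ that the actual run does not succeed satisfies $2P+\frac1{20}\ge0.4$. Thus $P\ge0.1$, as required. ∎
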